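# Which Parameters Must Be Inherited? A Sharp Criterion for Parameter Transfer in Deep Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter transfer initializes part of a downstream network with weights from an upstream network. We determine which parts suffice when the networks are deep. We study a teacher–student problem for nonlinear convolutional networks of any fixed depth $L$ and widths, with disjoint patches of size $k\to\infty$ and all layers trained by stochastic gradient descent (SGD). Regard channels as vertices and kernels as edges. If the inherited kernels are positively correlated with the target, however weakly, SGD learns the target from $O(k)$ samples if and only if two conditions hold: some input–output path has at most one edge that is not inherited, and the inherited edges connect every channel to the input or the output. We also compute the limiting learning curve and its final value. If the best path misses $\gamma\ge2$ edges, we prove a statistical query lower bound corresponding to $k^{\gamma/2-o(1)}$ samples and give a polynomial-time algorithm with this exponent. Transfer thus lowers the cost from $k^{L/2}$ to $k$. Finally, one negatively correlated kernel can spoil an otherwise successful transfer.

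## 1 Introduction

Large networks are seldom trained from scratch. Their weights come from an earlier model, and often only some are kept: the lower layers (Yosinski et al., 2014), a few selected layers (Wang et al., 2022), or a fraction of the filters. The choice of what to keep is mostly made by trial and error.

Yuan et al. (2025) studied the training dynamics of such partial transfer. They consider a two-layer convolutional neural network (CNN) with one trained layer, where the inherited part enters through a single proportion $\alpha$. They leave open the extension to deep networks and the selection of weights. These problems are linked. In a deep network the gradient of a weight depends on the layers above and below it, so the location of the inherited weights can matter more than their number.

We address two questions: (i) which sets of inherited parameters let gradient descent learn a deep target, and (ii) how much data can a given set save? We answer both for deep CNNs whose source and target kernels have a universal component and a task-specific component. Our contributions are as follows.

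- **A necessary and sufficient criterion.** SGD succeeds with a sample size proportional to the number of parameters exactly when the inherited set satisfies two graph conditions (Theorem 4.3). Any one layer may be reset, but no two. At width $m$, only $(L-1)m$ of the $(L-2)m^2+2m$ kernels are needed.
- **Exact dynamics at every depth.** We derive the limiting learning curve with all layers trained together. We also compute its final value, including when transfer succeeds only in part (Theorem 4.5).
- **The value of an inherited set.** We prove upper and lower bounds with the same exponent (Theorem 4.6). Each inherited layer saves a factor $\sqrt k$ until the cost is linear, so the total saving is exponential in the depth.
- **Negative transfer.** Inheriting one additional kernel can turn vanishing test error into a positive plateau (Proposition 4.7).

## 2 Related Work

**Transfer Learning Theory:** Statistical analyses bound the benefit of a shared representation without following training (Tripuraneni et al., 2020). Fine-tuning dynamics have been analyzed for linear networks (Kumar et al., 2022; Declèves et al., 2026) and single-index models (Jones-McCormick et al., 2025; Nwemadji et al., 2026).

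Besides Yuan et al. (2025), the closest results concern two-layer teachers. Dayi and Chen (2024) show that online SGD learns a rank-one change of a known network, and they separate this from learning from scratch by a correlational query bound. Boursier and Flammarion (2026) show that two-timescale fine-tuning learns one new ReLU neuron from linearly many samples. Here the depth is arbitrary, every kernel may change by a constant amount, and any subset may be inherited. To our knowledge, no earlier result characterizes the sufficient subsets of a deep nonlinear network.

**Feature Learning in Deep and Convolutional Networks:** Brutzkus and Globerson (2017) analyze gradient descent for one filter on disjoint Gaussian patches. Oymak and Soltanolkotabi (2021) learn the deep version with one kernel per layer by decomposing the tensor $\mathbb E[yx]$. Dai and Bruna (2026) study online SGD in the related multiscale single-index model. Our networks have several channels per layer, which is what gives rise to a graph criterion. Other deep hierarchical targets have been learned by layerwise training (Dandi et al., 2025; Ren et al., 2026).

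We use several established ideas. Order-parameter equations for online SGD go back to Saad and Solla (1995); see Goldt et al. (2019) for proofs and Mori and Weber (2026) for convolutional students. Our treatment of spherical SGD follows Ben Arous et al. (2021), and the covariance recursion resembles that of random networks (Daniely et al., 2016). We also use tensor unfolding (Richard and Montanari, 2014), the query counting argument of Szörényi (2009), and stopping sets from iterative decoding (Di et al., 2002). The way one learned kernel unlocks another recalls the staircase property of Abbe et al. (2022).

## 3 Problem Setting

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Limits are taken as $k\to\infty$. Constants may depend on the depth, widths, activation, noise level and correlations $\theta_e$ below, but not on $k$.

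Fix $L\ge2$ and sets of channels $V_0=\{\mathrm{in}\},V_1,\dots,V_L=\{\mathrm{out}\}$, with $|V_l|=m_l$. Layer $l$ has the edge set $E_l=V_{l-1}\times V_l$, and $E=\bigcup_lE_l$. A *full path* runs from in to out and uses one edge of each layer.

Each edge $e=(b,a)$ carries a *kernel* $w_e=w_{ba}$ in
$$\mathcal Z=\Big\{v\in\mathbb R^k:\sum_jv_j=0\Big\}.$$
The *filter* of channel $a$ is $w_a=(w_{ba})_b$. We call $w$ *admissible* if every filter has norm one. This centering and scaling is a variant of weight standardization (Qiao et al., 2019).

For $x\in\mathbb R^{k^L}$, put $h_{\rm in}(p)=x_p$ for $p\in[k]^L$. For $a\in V_l$ and $p\in[k]^{L-l}$, define
$$z_a(p)=\sum_{b\in V_{l-1}}\sum_{j=1}^kw_{ba,j}\,h_b(p,j),\qquad h_a(p)=\sigma(z_a(p)).$$
The output is $f(w;x)=z_{\rm out}$. The network has $\Theta(k)$ parameters. Let $\lambda_l=m_{l-1}^{-1/2}$.

**Definition 3.1 (Data in Tasks 1 and 2).** Task $i\in\{1,2\}$ has a teacher with kernels $w_e^{[i]}=\lambda_lu_e^{[i]}$ for $e\in E_l$, where $u_e^{[i]}\in\mathcal Z$ is a unit vector. A sample consists of $x\sim N(0,I)$ and $y=f(w^{[i]};x)+\tau\zeta$, with $\tau\ge0$ and independent $\zeta\sim N(0,1)$. The test error is
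$$R_i(w)=\tfrac12\mathbb E\big(f(w;x)-f(w^{[i]};x)\big)^2.$$

Task 1 is the source and Task 2 is the target. We abbreviate $w^*=w^{[2]}$, $u_e=u_e^{[2]}$ and $R=R_2$.

**Algorithm 1 (Parameter transfer).** The inputs are an upstream model $w^A$, an inherited set $S\subseteq E$, a step size $\eta$ and a sample size $n$.

1. Copy $w_e^A$ for $e\in S$. For $e\in E_l\setminus S$, draw $w_e$ independently and uniformly from the sphere of radius $\lambda_l$ in $\mathcal Z$. Normalize each filter to obtain $w^0$.
2. For $t=0,\dots,n-1$, draw a fresh sample $(x,y)$ from Task 2 and update all filters:
$$g^t=P_{w^t}\nabla_w\tfrac12\big(f(w^t;x)-y\big)^2,\qquad w_a^{t+1}=\frac{w_a^t-\eta g_a^t}{|w_a^t-\eta g_a^t|}.$$

Gradients are taken within $\mathcal Z^E$, and $P_w$ removes from each filter's block its component along $w_a$. Standard training is the case $S=\emptyset$.

## 4 Main Results

**Condition 4.1.** Let $G\sim N(0,1)$.

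1. The activation $\sigma$ is smooth and not affine, and each derivative of positive order is bounded. Moreover, $\operatorname{Var}\sigma(G)=1$ and $c_1:=\mathbb E\sigma'(G)\ne0$.
2. For $i,i'\in\{1,2\}$, every edge $e$, and every other edge $e'$ of the same layer,
$$\|u_e^{[i]}\|_\infty\to0,\qquad\langle u_e^{[i]},u_{e'}^{[i']}\rangle\to0,\qquad\langle u_e^{[1]},u_e^{[2]}\rangle\to\theta_e.$$
3. The upstream model is admissible, $\|w^A\|_\infty\to0$, and $R_1(w^A)\to0$.

The first part covers rescaled tanh, softplus, GELU and SiLU. The second holds with high probability if $u_e^{[i]}\propto\sqrt{\theta_e}\,\xi_e+\sqrt{1-\theta_e}\,\xi_e^{[i]}$ for independent standard Gaussian vectors in $\mathcal Z$. Thus $\theta_e$ measures the universal part of a kernel.

The third part does not restrict how the upstream model was trained. Lemma D.1 shows that it forces $|w^A-w^{[1]}|\to0$ up to a symmetry of the network. Algorithm 1 is equivariant in distribution under these symmetries. We therefore assume $|w^A-w^{[1]}|\to0$ and describe $S$ in this labeling.

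**Definition 4.2.** An edge is *useful* if $e\in S$ and $\theta_e\ne0$. The *gap* $\gamma$ is the smallest number of non-useful edges on a full path. A channel is *anchored* if an undirected path of useful edges joins it to in or to out; these two are themselves anchored. The set $S$ is *sufficient* if $\gamma\le1$ and every channel is anchored.

**Theorem 4.3 (With parameter transfer).** Assume Condition 4.1, and let $\theta_e\ge0$ for $e\in S$.

1. If $S$ is sufficient, then for every $\varepsilon>0$ there are constants $c,K>0$ such that $\eta=c/k$ and $n=\lfloor Kk\rfloor$ give $\limsup_k\mathbb ER(w^n)\le\varepsilon$.
2. If $S$ is not sufficient, then for every $K$ and every $\eta\le K/k$, with probability $1-o(1)$,
$$\min_{t\le Kk}R(w^t)\ge c_0.$$
Here $c_0>0$ depends only on the depth, the widths and $\sigma$.

The sizes of the positive correlations affect $K$, but they do not affect whether transfer succeeds. The criterion gives the following selection rules.

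**Corollary 4.4.** Suppose that every $\theta_e$ is positive.

1. A union of whole layers is sufficient if and only if it omits at most one layer.
2. One filter from each layer, including the output filter, is sufficient.
3. The smallest sufficient sets have exactly $m_1+\dots+m_{L-1}$ kernels. Any choice of one incoming kernel per hidden channel is such a set.

To describe the dynamics, let $\kappa(\rho)=\operatorname{Cov}(\sigma(G),\sigma(G'))$ for standard Gaussians with correlation $\rho$. Given numbers $(M_e)_{e\in E}$, set $q_{\rm in}=\beta_{\rm out}=1$. For $a\in V_l$ and hidden $b\in V_{l-1}$, define
$$\rho_a=\lambda_l\sum_{b'\in V_{l-1}}M_{b'a}q_{b'},\qquad q_a=\kappa(\rho_a),\qquad\beta_b=\lambda_l\,\kappa'(\rho_b)\sum_{a'\in V_l}M_{ba'}\beta_{a'}.$$
Consider the system
$$\frac{dM_{ba}}{ds}=\beta_a(\lambda_lq_b-\rho_aM_{ba}),\qquad M_e(0)=\lambda_l\theta_e\mathbf 1(e\in S),\qquad e=(b,a)\in E_l.\tag{1}$$

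**Theorem 4.5 (Learning curve).** Assume Condition 4.1. For every $T$ there is $C_T$ such that, for $\eta\le1/k$,
$$\mathbb E\max_{t\le T/\eta}\big|R(w^t)-1+\rho_{\rm out}(\eta t)\big|\le C_T\sqrt{\eta k}+o(1).$$
Suppose also that $\theta_e\ge0$ on $S$. If $\gamma\ge2$, then $\rho_{\rm out}\equiv0$. If $\gamma\le1$, then $\rho_{\rm out}(s)$ increases to $r_L$, where
$$r_1=1,\qquad r_{l+1}=\sqrt{\alpha_l}\,\kappa(r_l),$$
and $\alpha_l$ is the fraction of anchored channels in $V_l$.

For example, let all $\theta_e$ be positive, reset the output layer, and inherit a fraction $\alpha>0$ of the filters in every other layer. The limiting curve then ends at the error $1-\sqrt\alpha$, at every depth.

The gap also governs algorithms other than SGD. A *statistical query* with tolerance $\xi$ specifies a function $\psi(x,y)\in[-1,1]$ and receives its mean up to an adversarial error $\xi$ (Kearns, 1998). By the usual convention, tolerance $\xi$ corresponds to $\xi^{-2}$ samples.

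**Theorem 4.6 (With partial or no parameter transfer).** Fix $S$ and $(\theta_e)$.

1. Under Condition 4.1, suppose that $n/k^{\max(1,\gamma/2)}\to\infty$. A polynomial-time algorithm, given $\gamma$, the inherited kernels and $n$ target samples, returns an admissible $\hat w$ with $R(\hat w)\to0$ and $\|\hat w\|_\infty\to0$ in probability.
2. Let $\tau>0$, $\gamma\ge1$ and $0<\nu<1/4$. There is a family of instances satisfying Condition 4.1, all with the same inherited kernels, with the following property. Any algorithm that uses queries of tolerance $k^{-\gamma/4+\nu}$, and on each instance outputs with probability at least $1/2$ a predictor of test error at most $1/5$, needs $\exp(k^{\Omega(1)})$ queries.

Without transfer $\gamma=L$, so the exponent is $L/2$. A sufficient set lowers it to $1$. Applied to Task 1 with $S=\emptyset$, the first part also produces in polynomial time an upstream model that satisfies Condition 4.1.

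**Proposition 4.7 (Negative transfer).** Assume Condition 4.1, with $\sigma'>0$ and $\sigma-\sigma(0)$ not odd, as for softplus. For any depth and widths there are correlations $\theta_e$, negative on one edge $e_0$ and positive on all others, such that $S=E\setminus\{e_0\}$ gives $\rho_{\rm out}(s)\to1$, while $S=E$ gives $\sup_s\rho_{\rm out}(s)<1$.

In this example the next layer adapts to the wrong sign of a feature before that feature can turn around. The harm is measured against inheriting fewer parameters.

## 5 Discussion

We have characterized the inherited sets from which SGD learns a deep convolutional target at linear sample size. One almost complete path starts the learning, and it then spreads along useful edges. The number of edges missing from the best path sets the exponent of the sample size.

The analysis has limitations. The inputs are Gaussian, the patches are large and disjoint, the filters are normalized, and the depth and widths are fixed. Smoothness excludes ReLU itself. The data model differs from the signal–noise classification model of Yuan et al. (2025), so our theorems do not contain theirs. We construct an upstream model by a spectral method and do not prove that SGD finds one from scratch. The necessity in Theorem 4.3 concerns $O(k)$ samples, and it remains open how long SGD stays on the plateaus beyond that scale.

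## Appendix A: Proof Sketch

Each preactivation is a sum of $k$ independent terms. Covariances and their derivatives with respect to the weights can therefore be propagated through the layers by Gaussian formulas (Appendices B and C). The error is linear in the largest weight, which allows us to close the estimates with Grönwall's inequality. Appendix D uses these formulas to identify the weights of any accurate model.

Appendix E treats the downstream model. Kernel $(b,a)$ is pulled towards its target with strength $q_b\beta_a$, the product of a forward signal and a backward signal. It starts to learn once it is the only missing edge on some full path. Repeating this rule reaches all edges exactly when $S$ is sufficient. Otherwise there is a set of target kernels whose overlaps with the student drive only one another, so that they all remain small.

Appendix F shows that each non-useful edge on the best path reduces the correlation between two candidate targets by about $k^{-1/2}$. Unfolding the tensor $\mathbb E[yx]$ attains the resulting exponent.

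## Appendix B: Gradient Calculation

Run an admissible student $w$ and teacher $w^*$ on the same input, and fix one position in each level. A *unit* $p$ is a student channel $a$ or a teacher channel $a^*$. Its parents $b$ belong to the same network, and $w_{bp}$ is the corresponding kernel. A bar over a random variable denotes centering.

Since kernels sum to zero,
$$z_p=\sum_j\sum_bw_{bp,j}\,\bar h_b^{(j)},\tag{2}$$
where the vectors $h^{(j)}$ of activations of both networks at the $k$ child positions are i.i.d. Put $\Sigma_{pp'}=\mathbb Ez_pz_{p'}$ and $\Phi_{pp'}=\operatorname{Cov}(h_p,h_{p'})$. At level zero all entries of $\Phi$ equal $1$. Then
$$\Sigma_{pp'}=\sum_{b,b'}\langle w_{bp},w_{b'p'}\rangle\Phi_{bb'},\qquad R=\tfrac12\Sigma_{\rm out,out}+\tfrac12\Sigma_{\rm out^*,out^*}-\Sigma_{\rm out,out^*}.\tag{3}$$

A dot denotes the derivative with respect to the student weights in a direction $v\in\mathcal Z^E$ with $|v|\le1$. We have $\dot h_p=\sigma'(z_p)\dot z_p$ and
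$$\dot z_a=\sum_j\sum_b\Big(v_{ba,j}\,\bar h_b^{(j)}+w_{ba,j}\big(\dot h_b^{(j)}-\mathbb E\dot h_b\big)\Big).\tag{4}$$

Finally, $g_a^t\perp w_a^t$, so the update satisfies
$$w_a^{t+1}=(1-\chi_a^t)(w_a^t-\eta g_a^t),\qquad0\le\chi_a^t\le\big|w_a^{t+1}-w_a^t+\eta g_a^t\big|\le\tfrac12\eta^2|g_a^t|^2.\tag{5}$$

## Appendix C: Preliminary Lemmas

**Lemma C.1.** If all filters have norm at most one, then $z_p,h_p,\dot z_p,\dot h_p$ have $L^q$ norms at most $C_q$ for every $q\ge2$. Hence $w\mapsto f(w;\cdot)$ is Lipschitz into $L^2$ on this set. At admissible $w$, the stochastic gradient satisfies $\|\langle g,v\rangle\|_q\le C_q|v|$ and $\||g|^2\|_q\le C_qk$.

*Proof.* The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_jX_j\|_q^2\le C_q\sum_j\|X_j\|_q^2$ for independent centered variables. Apply this inductively to (2) and (4), using that $\sigma'$ is bounded. Next, $\langle g,v\rangle$ equals $f-y$ times the derivative of $f$ along $P_wv$, so Hölder's inequality bounds it. Summing over an orthonormal basis bounds $|g|^2$. ∎

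Call a function *regular* if it is smooth and it and all its derivatives have polynomial growth.

**Lemma C.2.** Let $(X_j,Y_j)\in\mathbb R^r\times\mathbb R$ be independent centered pairs, with $r$ fixed. Suppose that $\|X_j\|_q\le C_qa_j$ for all $q$, that $\|Y_j\|_2\le b_j$, that $\sum_j(a_j^2+b_j^2)\le C$, and that $\max_ja_j\le C\delta$. Put $X=\sum_jX_j$ and $Y=\sum_jY_j$, and let $G\sim N(0,\operatorname{Cov}X)$. For regular $F$,
$$\mathbb EF(X)=\mathbb EF(G)+O(\delta),\qquad\mathbb E[F(X)Y]=\langle\mathbb E\nabla F(X),\mathbb E[XY]\rangle+O(\delta).$$

*Proof.* All partial sums have bounded moments. Replace the $X_j$ one at a time by Gaussians of equal covariance, as in Lindeberg's argument. Taylor's formula bounds the total change by $C\sum_ja_j^3=O(\delta)$.

For the second identity, expand around $X-X_j$, which is independent of $(X_j,Y_j)$:
$$\mathbb E[F(X)Y_j]=\langle\mathbb E\nabla F(X-X_j),\mathbb E[X_jY_j]\rangle+O(a_j^2b_j).$$
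Replacing $X-X_j$ by $X$ costs another $O(a_j^2b_j)$. Now sum over $j$ and use $\sum_ja_j^2b_j=O(\delta)$. ∎

**Lemma C.3.** Let $\|w\|_\infty,\|w^*\|_\infty\le\delta$. At any level $l\ge1$, with $G\sim N(0,\Sigma)$,
$$\Phi_{pp'}=\operatorname{Cov}(\sigma(G_p),\sigma(G_{p'}))+O(\delta),\tag{6}$$
$$\dot\Phi_{pp'}=\mathbb E[\sigma'(G_p)\sigma'(G_{p'})]\,\dot\Sigma_{pp'}+O\big(|\dot\Sigma_{pp}|+|\dot\Sigma_{p'p'}|+\delta\big).\tag{7}$$

*Proof.* By Lemma C.1, the sums (2) and (4) satisfy the assumptions of Lemma C.2, with $a_j$ the norm of the layer's weights at position $j$. Its first identity gives (6). Next,
$$\dot\Phi_{pp'}=\mathbb E[\sigma'(z_p)\bar h_{p'}\dot z_p]+\mathbb E[\sigma'(z_{p'})\bar h_p\dot z_{p'}].$$
By the second identity, the first term is
$$\mathbb E[\sigma''(z_p)\bar h_{p'}]\,\mathbb E[z_p\dot z_p]+\mathbb E[\sigma'(z_p)\sigma'(z_{p'})]\,\mathbb E[z_{p'}\dot z_p]+O(\delta).$$
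Here $\mathbb E[z_p\dot z_p]=\dot\Sigma_{pp}/2$. Add the symmetric term and apply the first identity to $\sigma'(z_p)\sigma'(z_{p'})$. ∎

We also use the Gaussian interpolation formula. For $G_s\sim N(0,(1-s)\Sigma_0+s\Sigma_1)$ and regular $F$,
$$\frac d{ds}\mathbb EF(G_s)=\tfrac12\langle\Sigma_1-\Sigma_0,\mathbb E\nabla^2F(G_s)\rangle.$$
Thus the Gaussian expectations in (6) and (7) are Lipschitz in $\Sigma$ on bounded sets. In particular, $\Phi_{pp'}=O(|\Sigma_{pp'}|+\delta)$.

The formula also shows that $\kappa$ is smooth on $[-1,1]$, with $\kappa'(\rho)=\mathbb E\sigma'(G)\sigma'(G')$. In terms of the normalized Hermite coefficients of $\sigma$, we have $\kappa(\rho)=\sum_{i\ge1}c_i^2\rho^i$. Hence $\kappa(0)=0$, $\kappa(1)=1$, and $\kappa'\ge c_1^2$ on $[0,1]$.

## Appendix D: The First System

This appendix identifies the weights of the upstream model. A *symmetry* permutes channels within hidden levels. If $\sigma-\sigma(0)$ is odd, it may also negate all kernels entering and leaving a hidden channel. Symmetries preserve $f$, since kernels sum to zero.

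**Lemma D.1.** For every $\varepsilon>0$ there is $c>0$ with the following property. Let a teacher $w^*$ as in Definition 3.1 have $\|u_e\|_\infty\le c$ and $|\langle u_e,u_{e'}\rangle|\le c$ for distinct edges of each layer. If $w$ is admissible, $\|w\|_\infty\le c$ and $R(w)\le c$, then a symmetry takes $w$ to within distance $\varepsilon$ of $w^*$.

*Proof.* Otherwise there are counterexamples with $c\to0$. Pass to a subsequence on which all kernel inner products and covariances converge. By (3) and (6), the teacher blocks of $\Sigma$ and $\Phi$ tend to the identity at each level.

We argue downwards from $l=L$. Suppose that, after a symmetry, $\|z_a-z_{a^*}\|_2\to0$ for all $a\in V_l$. This holds for $l=L$ because $R\to0$. By (2),
$$\mathbb E\Big|\sum_b\big(w_{ba}\bar h_b-w_{ba}^*\bar h_{b^*}\big)\Big|^2=\|z_a-z_{a^*}\|_2^2\to0.\tag{8}$$
For $l=1$ this says that $|w_a-w_a^*|\to0$.

Let $l\ge2$. Taking the inner product of the vector in (8) with $u_{ba}$ expresses $\bar h_{b^*}$, up to $o(1)$ in $L^2$, as a combination of the $\bar h_{b'}$ with convergent coefficients. By (6), this relation holds exactly for the limiting Gaussian vector of level $l-1$. Represent that vector as $G_{b^*}=\xi_b$ and $G_b=\langle v_b,\xi\rangle$, with $\xi$ standard Gaussian of sufficient dimension.

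The centered variables $\sigma(\xi_b)$ are orthonormal, and both networks have $m_{l-1}$ channels. The relation can therefore be inverted:
$$\sigma(\langle v_b,\xi\rangle)=\sum_{b'}A_{bb'}\sigma(\xi_{b'})+\text{const},\qquad A\text{ invertible}.$$
By continuity this holds for every $\xi$. Take the Hessian at a point whose coordinates all equal some $z_0$ with $\sigma''(z_0)\ne0$. The left side is a multiple of $v_bv_b^\top$, and the right side is diagonal with entries $A_{bb'}\sigma''(z_0)$. Each row of $A$ thus has exactly one nonzero entry. After a permutation, $G_b=s_b\xi_b$ with $s_b\ne0$, and
$$\sigma(s_bz)=A_{bb}\sigma(z)+\text{const}.$$

Differentiating and taking suprema gives $|s_b|=|A_{bb}|$, so $|\sigma'(s_bz)|=|\sigma'(z)|$. If $|s_b|\ne1$, iteration gives $|\sigma'|\equiv|\sigma'(0)|$, and $\sigma$ would be affine. If $s_b=-1$, multiplying by $z$ and taking Gaussian expectations gives $A_{bb}=-1$, since $c_1\ne0$. Then $\sigma-\sigma(0)$ is odd, and we negate this channel.

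We now have $\|z_b-z_{b^*}\|_2\to0$ on $V_{l-1}$. Replace $\bar h_b$ by $\bar h_{b^*}$ in (8). Asymptotic orthonormality gives $|w_{ba}-w_{ba}^*|\to0$. By induction $|w-w^*|\to0$ after a symmetry, a contradiction. ∎

## Appendix E: The Second System

We turn to the downstream model. By Condition 4.1 and concentration on the sphere, there is $\delta=\delta_k\to0$, with $\delta\ge k^{-1/2}$, such that the following statements hold with probability $1-o(1)$.

- All $u_e$ and $w_e^0$ have entries at most $\delta$ in absolute value.
- Two of these vectors that belong to distinct edges of a layer have inner product at most $\delta$ in absolute value.
- $|\langle w_e^0,u_e\rangle-M_e(0)|\le\delta$ for every $e$.

We condition on such an initialization. Since $R$ is bounded, the remaining event contributes $o(1)$ to expectations.

### E.1 Coefficient Dynamics

Equation (1) gives
$$\frac d{ds}\Big(1-\sum_bM_{ba}^2\Big)=-2\beta_a\rho_a\Big(1-\sum_bM_{ba}^2\Big).$$
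Thus $\sum_bM_{ba}^2\le1$ is preserved. By induction over levels and Cauchy–Schwarz,
$$\rho_a^2\le Q_a:=\lambda_l^2\sum_bq_b^2\le1.\tag{9}$$
The system therefore has a unique bounded solution for all $s\ge0$. Define a reference trajectory by
$$\frac{d\tilde w_{ba}}{ds}=\beta_a(q_bw_{ba}^*-\rho_a\tilde w_{ba}),\qquad\tilde w(0)=w^0.$$

**Lemma E.1.** Let $s\le T$, let $w$ be admissible, and put $\Delta=\delta+|w-\tilde w(s)|$. With constants depending on $T$,
$$R(w)=1-\rho_{\rm out}(s)+O(\Delta),\qquad\Big|P_w\nabla R(w)+\frac{d\tilde w}{ds}\Big|=O(\Delta).$$

*Proof.* The kernel $\tilde w_e$ is a bounded combination of $w_e^0$ and $u_e$. Its overlap with $u_e$ solves the same linear equation as $M_e$. Hence $\|w\|_\infty=O(\Delta)$, all inner products across distinct edges are $O(\Delta)$, and $\langle w_e,w_e^*\rangle=\lambda_lM_e+O(\Delta)$.

Induction with (3) and (6) now gives, up to $O(\Delta)$,
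$$\Sigma_{aa}=\Sigma_{a^*a^*}=\Phi_{aa}=\Phi_{a^*a^*}=1,\qquad\Sigma_{aa^*}=\rho_a,\qquad\Phi_{aa^*}=q_a.$$
Entries that involve two different channels are $O(\Delta)$. This proves the first claim.

Let $v$ be a unit direction supported on filter $a\in V_l$, with $v\perp w_a$. Differentiating (3) gives
$$\dot\Sigma_{aa}=O(\Delta),\qquad\dot\Sigma_{aa^*}=\sum_bq_b\langle v_{ba},w_{ba}^*\rangle+O(\Delta).$$
The corresponding derivatives for the other channels of $V_l$ vanish. For $c\in V_i$ with $i>l$, equations (3) and (7) give inductively
$$\dot\Sigma_{cc}=O(\Delta),\qquad\dot\Sigma_{cc^*}=\lambda_i\sum_bM_{bc}\kappa'(\rho_b)\dot\Sigma_{bb^*}+O(\Delta).$$
Here the entries of $\dot\Phi$ between different channels are bounded and are multiplied by inner products of size $O(\Delta)$. By the definition of $\beta$,
$$\dot R=-\beta_a\sum_bq_b\langle v_{ba},w_{ba}^*\rangle+O(\Delta).$$
The projection of $(q_bw_{ba}^*)_b$ orthogonally to $w_a$ is $(q_bw_{ba}^*-\rho_aw_{ba})_b+O(\Delta)$. This proves the second claim. ∎

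### E.2 Signal Learning

A *stopping set* is a nonempty set $\mathcal C$ of non-useful edges such that no full path contains exactly one edge of $\mathcal C$. For each $(b,a)\in\mathcal C$, either every path from in to $b$ meets $\mathcal C$, or every path from $a$ to out does.

If $S$ is not sufficient, a stopping set exists. When $\gamma\ge2$, take all non-useful edges. When some channel is not anchored, take the edges with exactly one anchored endpoint. These are not useful, and a full path that leaves the anchored channels must return to them.

The next lemma allows a different function $\kappa_a$ at each channel, which Proposition 4.7 will need.

**Lemma E.2.** Consider (1) with smooth functions $\kappa_a$ such that $\kappa_a(0)=0$, $\kappa_a(1)\le1$ and $\kappa_a'>0$ on $[0,1]$. Start from any $M\ge0$ with $\sum_bM_{ba}^2\le1$, and regard its support as the set of useful edges. Then every $\rho_a$ is nondecreasing. If $\gamma\ge2$, then $\rho_{\rm out}\equiv0$. If $\gamma\le1$, then $\rho_a\equiv0$ on unanchored channels and $Q_a-\rho_a^2\to0$ on anchored channels.

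*Proof.* If $M\ge0$, then all $\rho_a,q_a,\beta_a$ are nonnegative and $M_{ba}'\ge-\beta_a\rho_aM_{ba}$. The nonnegative orthant is therefore invariant, and positive coordinates stay positive. Moreover,
$$\rho_a'=\beta_a(Q_a-\rho_a^2)+\lambda_l\sum_bM_{ba}q_b',\tag{10}$$
which is nonnegative by (9) and induction over levels.

Observe that $q_b>0$ exactly when a path of positive edges leads from in to $b$. Likewise, $\beta_a>0$ exactly when such a path leads from $a$ to out. If $M$ vanishes on a stopping set, then $q_b\beta_a=0$ on each of its edges, so by uniqueness $M$ vanishes there forever. The two stopping sets described above give the two vanishing claims.

Let $\gamma\le1$, and let $P$ be the set of edges that eventually become positive. If all edges of a full path other than $(b,a)$ lie in $P$, then so does $(b,a)$. Otherwise we would have $M_{ba}\equiv0$ and yet, eventually, $M_{ba}'=\lambda_lq_b\beta_a>0$. In particular, $P$ contains a full path $\pi$.

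Call a channel *live* if it lies on a full path in $P$. Suppose that a path in $P$ leads from in to a hidden channel $b$. Extend it by one edge to the next vertex of $\pi$, and then along $\pi$. By the preceding rule, $b$ is live. The same holds if a path in $P$ leads from $b$ to out. Hence every $P$-neighbor of a live channel is live, and so all anchored channels are live. One more use of the rule shows that $P$ contains every edge between anchored channels.

Choose $s_0$ at which all these edges are positive. For $s\ge s_0$ they satisfy $M_{ba}'\ge\beta_a(\lambda_lq_b(s_0)-M_{ba})$, so
$$M_{ba}(s)\ge\min\{M_{ba}(s_0),\lambda_lq_b(s_0)\}>0.$$
By downward induction, $\beta_a\ge c>0$ on anchored channels for $s\ge s_0$. Then (10) gives $\rho_a'\ge c(Q_a-\rho_a^2)$. Both $\rho_a$ and $Q_a$ are bounded and monotone, so $Q_a-\rho_a^2$ converges, and its limit must be zero. ∎

### E.3 Test Error Analysis

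*Proof of Theorem 4.5.* Put $e_t=|w^t-\tilde w(\eta t)|$, and consider the martingale
$$N_t=\eta\sum_{i<t}\big(g^i-P_{w^i}\nabla R(w^i)\big).$$
The second derivative of $\tilde w$ is bounded on $[0,T]$. By (5) and Lemma E.1,
$$e_t\le C\eta\sum_{i<t}(e_i+\delta+\eta)+|N_t|+\eta^2\sum_{i<t}|g^i|^2.$$
Lemma C.1 and Doob's inequality give $\mathbb E\max_{t\le T/\eta}|N_t|\le C\sqrt{T\eta k}$. The last sum has mean at most $CT\eta k$. Grönwall's inequality yields
$$\mathbb E\max_{t\le T/\eta}e_t\le C_T(\delta+\sqrt{\eta k}),$$
and Lemma E.1 converts this into the bound on $R$.

The remaining claims follow from Lemma E.2. When $\gamma\le1$, anchored channels of $V_1$ have $Q_a=1$. If $\rho_b\to r_l$ on the anchored channels of $V_l$, then $Q_a\to\alpha_l\kappa(r_l)^2$ on $V_{l+1}$. ∎

The second part of Theorem 4.3 allows steps for which SGD need not follow (1), so it needs a separate estimate. Fix a stopping set $\mathcal C$. A *test direction* is supported on one student kernel. There it equals either the projection of a coordinate vector onto $\mathcal Z$, or $u_e$ for an edge $e\in\mathcal C$ of the same layer. There are $O(k)$ test directions. Put
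$$D(w)=\delta+\max_{v\text{ test}}|\langle w,v\rangle|.$$
Then $\|w\|_\infty\le D(w)$ and $D(w^0)\le2\delta$.

**Lemma E.3.** For admissible $w$ and every test direction $v$, we have $|\langle P_w\nabla R(w),v\rangle|\le CD(w)$.

*Proof.* Write $D=D(w)$. Since $|P_wv-v|\le D$ and $\nabla R$ is bounded, it suffices to show that $\dot R=O(D)$ along $v$.

Call a channel $b$ *blocked* if every path from in to $b$ meets $\mathcal C$. We claim that $\Sigma_{pb^*}$ and $\Phi_{pb^*}$ are then $O(D)$ for every student unit $p$. Indeed, each term of (3) contains either a teacher kernel in $\mathcal C$ or a blocked teacher parent. The claim follows by induction and Lemma C.3.

Let $v$ lie in layer $l$. Its inner products with all student kernels of that layer are $O(D)$. Thus the student–student block of $\dot\Sigma$ is $O(D)$ at level $l$. By (3) and (7), it remains $O(D)$ at all higher levels. The teacher–teacher block is zero. Consequently,
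$$\dot\Phi_{pc^*}=O(|\dot\Sigma_{pc^*}|+D).\tag{11}$$

If $v$ is a projected coordinate vector, its inner products with teacher kernels are also $O(D)$. All entries of $\dot\Sigma$ are then $O(D)$ at every level.

Otherwise $v$ equals $u_{ba}$ with $(b,a)\in\mathcal C$. At level $l$, equation (3) gives $\dot\Sigma_{pc^*}=O(D)$ unless $c=a$ and $b$ is not blocked. By (3) and (11), at higher levels $\dot\Sigma_{pc^*}=O(D)$ unless $b$ is not blocked and some path from $a$ to $c$ avoids $\mathcal C$. For $c=\mathrm{out}$, this exception would give a full path with exactly one edge in $\mathcal C$. Hence $\dot R=O(D)$. ∎

*Proof of Theorem 4.3.* If $S$ is sufficient, then $r_L=1$. Choose $T$ with $1-\rho_{\rm out}(T)\le\varepsilon/2$, and then $c\le1$ with $C_T\sqrt c\le\varepsilon/2$. Theorem 4.5 gives the first part with $K=T/c$.

Otherwise fix a stopping set and a test direction $v$, supported in filter $a$. By (5), the process $X_t=\langle w^t,v\rangle$ satisfies
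$$X_{t+1}-X_t=-\eta\langle g^t,v\rangle-\chi_a^t\big(X_t-\eta\langle g^t,v\rangle\big).$$
In the rest of the proof, constants may depend on $K$. Conditionally on the past, $\|\chi_a^t\|_q\le C_q\eta^2k\le C_q\eta$. By Lemmas C.1 and E.3, the increment has conditional mean $O(\eta D(w^t))$ and conditional $L^4$ norm $O(\eta)$.

By the Burkholder–Davis–Gundy inequality, the maximum of the martingale part over $t\le Kk$ has fourth moment at most $C(k\eta^2)^2\le Ck^{-2}$. Apply Markov's inequality and a union bound over test directions. With probability $1-O(k^{-1/2})$, all these maxima are at most $k^{-1/8}$. On this event,
$$D(w^t)\le2\delta+k^{-1/8}+C\eta\sum_{i<t}D(w^i),$$
so $\max_{t\le Kk}D(w^t)=o(1)$.

Let $c_0$ be the constant of Lemma D.1 for $\varepsilon=\min_l\lambda_l/2$. If $R(w^t)<c_0$ and $k$ is large, that lemma gives every $u_e$ an overlap of absolute value at least $\min_l\lambda_l/2$ with some student kernel of its layer. For $e\in\mathcal C$, this contradicts $D(w^t)=o(1)$. ∎

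*Proof of Corollary 4.4.* For whole layers, $\gamma$ is the number of omitted layers. If one is omitted, the channels below it are joined to in and those above it to out.

If one filter is kept per layer, the chosen channels form a full path of useful edges. Every other channel is adjacent to the chosen channel of the next level.

For the last part, identify in with out. A sufficient set connects the resulting $1+m_1+\dots+m_{L-1}$ vertices, which gives the lower bound. One incoming kernel per hidden channel gives each hidden channel a useful path from in. All channels are then anchored and $\gamma=1$. ∎

*Proof of Proposition 4.7.* Since $\sigma'>0$, we have $\kappa'>0$ on $[-1,1]$. Since $\sigma-\sigma(0)$ is not odd, some Hermite coefficient of positive even order is nonzero. Hence $-1<\kappa(-1)<0$.

Fix $b_0\in V_1$, put $e_0=(\mathrm{in},b_0)$, and take $S=E$. Set $\theta_{e_0}=-1/2$, set $\theta_e=\vartheta$ on the edges leaving $b_0$, and set $\theta_e=1/2$ elsewhere. Negate the coordinates $M_e$ on all edges incident to $b_0$. The new coordinates solve (1) with $\kappa_{b_0}(\rho)=-\kappa(-\rho)$, and $\rho_{\rm out}$ is unchanged.

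For $\vartheta=0$, the new initial point is nonnegative and its support is sufficient. The proof of Lemma E.2 gives a time $s_0$ at which all new coordinates are positive. By continuity this remains true for some $\vartheta>0$.

Apply Lemma E.2 from time $s_0$. In the new coordinates $q_{b_0}\to|\kappa(-1)|<1$. By (9), the limits of $\rho_a$ are then below one at every level $l\ge2$. For any signs, the chain rule gives
$$\rho_{\rm out}'=\sum_a\beta_a^2(Q_a-\rho_a^2)\ge0,$$
so $\sup_s\rho_{\rm out}(s)<1$.

For the same correlations, $E\setminus\{e_0\}$ is sufficient and carries only positive $\theta_e$. Theorem 4.5 then gives $\rho_{\rm out}\to1$. ∎

## Appendix F: The Sample Complexity of a Gap

### F.1 Upper Bound

*Proof of Theorem 4.6, part 1.* Regard $x$ as a tensor of order $L$, with mode $l$ indexed by the position within a patch of layer $l$.

**The first moment tensor.** For a teacher channel $a$, let $x$ denote the part of the input below its position. Then $\mathbb E[z_ax]=\sum_bw_{ba}^*\otimes\mathbb E[h_bx]$. Apply Lemma C.2 with $F=\sigma$ and $Y=\langle\xi,x\rangle$, for an arbitrary unit tensor $\xi$. It gives $|\mathbb E[h_ax]-c_1\mathbb E[z_ax]|=o(1)$. By induction,
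$$|\mathbb E[yx]-\mathcal T|=o(1),\qquad\mathcal T=c_*\sum_{\text{full paths }\pi}\ \bigotimes_{l=1}^Lu_{\pi_l},\qquad c_*=c_1^{L-1}\prod_l\lambda_l\ne0.\tag{12}$$

Say that a subspace *detects* $e\in E_l$ if it contains a vector $\psi$ of bounded norm with $\langle\psi,u_{e'}\rangle=\mathbf 1(e'=e)+o(1)$ for all $e'\in E_l$. The algorithm maintains subspaces $Y_1,\dots,Y_L\subseteq\mathcal Z$ of bounded dimension. Initially $Y_l$ is spanned by the inherited kernels of layer $l$, so every useful edge is detected.

**One step.** Fix $l\in J\subseteq[L]$ with $|J|\le\max(2,\gamma)$. Contract each mode $i\notin J$ of $x$ with an orthonormal basis of $Y_i$, and skip the step if one of these spaces is zero. Flatten the result to a matrix $X$ whose rows are indexed by mode $l$. It has independent standard Gaussian entries and $N=O(k^{|J|-1})$ columns.

Write $n=\omega k^{\max(1,\gamma/2)}$, and let $\tilde y$ be $y$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=\omega^{1/4}$. Average $\tilde yX$ over two fresh batches of size $\Theta(n)$ to obtain $\hat B_1$ and $\hat B_2$. Symmetrize $\hat B_1\hat B_2^\top$ and compress it to $\mathcal Z$. The step outputs the span of its top $|E_l|$ eigenvectors.

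Let $B=\mathbb E[\tilde yX]$, and let $B_0$ be the corresponding contraction and flattening of $\mathcal T$. Since $\|y-\tilde y\|_2\to0$, Bessel's inequality and (12) give $\|B-B_0\|_{\rm op}=o(1)$.

For fixed unit vectors $v,v'$, the variable $\tilde y\,v^\top Xv'$ has sub-Gaussian norm $O(\Lambda)$. A union bound over $1/4$-nets of spheres gives, for any fixed $k\times N$ matrix $H$ and with probability $1-o(1)$,
$$\|\hat B_i-B\|_{\rm op}\le C\Lambda\sqrt{\frac{k+N}n},\qquad\|(\hat B_i-B)H^\top\|_{\rm op}\le C\Lambda\|H\|_{\rm op}\sqrt{\frac kn}.$$
The second bound uses that the row space of $H$ has dimension at most $k$. Apply it with $i=2$ and $H=B$, and conditionally with $i=1$ and $H=\hat B_2$. This yields
$$\|\hat B_1\hat B_2^\top-BB^\top\|_{\rm op}\le C\Lambda\sqrt{\frac kn}+C\Lambda^2\frac{\sqrt{k(k+N)}}n=o(1).$$

The columns of $B_0$ lie in the span of the $u_e$ with $e\in E_l$. By Weyl's inequality, all discarded eigenvalues are $o(1)$. If $\Pi$ projects onto the orthogonal complement of the output, it follows that $\|\Pi B_0\|_{\rm op}=o(1)$.

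Suppose now that $\pi$ is a full path and that $Y_i$ detects $\pi_i$ for every $i\notin J$. Contract $\mathcal T$ with the detecting vectors in these modes, and with $u_{\pi_i}$ in the modes $i\in J\setminus\{l\}$. Any $L-1$ edges of a full path determine the remaining one, so the result is $c_*u_{\pi_l}+o(1)$. It has the form $B_0\xi$ with $|\xi|=O(1)$. Hence $u_{\pi_l}$ is within $o(1)$ of the output, and the output detects $\pi_l$.

**Three sweeps.** A sweep performs all steps $(J,l)$ and adds their outputs to the spaces $Y_l$.

- After the first sweep, all edges of a path $\pi$ that attains the gap are detected.
- Rerouting $\pi$ through any hidden channel changes at most two edges. The second sweep detects these edges.
- Every edge now lies on a full path whose other edges are detected. In the third sweep, the output for $J=\{l\}$ is therefore within $o(1)$ of every $u_e$ with $e\in E_l$.

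This last space has dimension $|E_l|$, and the $u_e$ are asymptotically orthonormal. Each unit vector in it is thus within $o(1)$ of a bounded combination of the $u_e$, and has entries $o(1)$.

The admissible weights with kernels in these spaces form a bounded set of bounded dimension, which contains a point within $o(1)$ of $w^*$. Take a $(1/\log k)$-net of polylogarithmic size, and return the point with the smallest squared loss on a fresh batch. By Lemma C.1 and Chebyshev's inequality, the empirical losses are within $o(1)$ of their means, uniformly on the net. The Lipschitz bound in Lemma C.1 gives $R(\hat w)\to0$. All steps take time polynomial in $n$ and $k^L$. ∎

### F.2 Lower Bound

**Lemma F.1.** Let $w,w'$ be admissible, with entries at most $\epsilon\le1$ in absolute value. Suppose that $|\langle w_e,w'_{e'}\rangle|\le\epsilon$ for all pairs in a layer, except possibly when $e=e'$ is useful. For regular $F$ and independent inputs $x,\tilde x$,
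$$\mathbb EF\big(f(w;x),f(w';x)\big)-\mathbb EF\big(f(w;x),f(w';\tilde x)\big)=O(\epsilon^\gamma).$$

*Proof.* For a function of the two networks, let $\mathcal D[\cdot]$ be its mean under a common input minus its mean under independent inputs. For nonempty $A\subseteq V_l$, let $\gamma(A)$ be the least number of non-useful edges on a path from in to $A$. We prove by induction that
$$\mathcal D\big[F(z_A,z'_{V_l})\big]=O(\epsilon^{\gamma(A)})$$
for all regular $F$. At level zero, where the variables are the inputs, the exponent is zero and the claim is immediate. At level $l\ge1$, put $\gamma_0=\gamma(V_{l-1})$, so that $\gamma(A)\le\gamma_0+1\le L$.

Independently for each child position $j$, let the second network use the common input with probability $s$ and an independent copy otherwise. Differentiating in $s$ gives
$$\mathcal D[F]=\int_0^1\sum_j\mathbb E\big[F(U_j+X_j)-F(U_j+\tilde X_j)\big]\,ds.$$
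Here $X_j$ and $\tilde X_j$ are the $j$th terms of (2) under common and independent inputs. The sum $U_j$ of the other terms is independent of them.

Let $a_j$ be the norm of the layer's weights at position $j$. Then $a_j\le C\epsilon$ and $\sum_ja_j^2\le C$. Expand $F$ around $U_j$ to order $L+2$. The remainders sum to $O(\sum_ja_j^{L+3})=O(\epsilon^{L+1})$.

A term of order $r$ is a product of a bounded factor $\mathbb E\partial^rF(U_j)$, of $r$ weights at position $j$, and of $\mathcal D$ applied to a monomial in $\bar h,\bar h'$. The last factor is $O(\epsilon^{\gamma_0})$ by induction, and it vanishes unless the monomial involves both networks. Terms of order at least three therefore sum to $O(\epsilon^{\gamma_0+1})$.

In the terms of order two, replace $U_j$ by the sum over all positions. This changes $\mathbb E\partial^2F$ by $O(a_j)$, at a total cost of $O(\epsilon^{\gamma_0+1})$. The coefficient no longer depends on $j$. After summing over $j$, what remains is a bounded combination of the quantities
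$$\langle w_{ba},w'_{b'a'}\rangle\,\mathcal D[\bar h_b\bar h'_{b'}],\qquad a\in A.$$
If $(b,a)=(b',a')$ is useful, this is $O(\epsilon^{\gamma(\{b\})})$ by induction, and $\gamma(\{b\})\ge\gamma(A)$. Otherwise it is $O(\epsilon^{\gamma_0+1})$. This completes the induction. ∎

*Proof of Theorem 4.6, part 2.* Let $d=\max_l|E_l|$, and let $k'$ be the largest multiple of $4^d$ not exceeding $k$. In layer $l$, choose vectors $u_e,v_e$ for $e\in E_l$, supported on the first $k'$ positions, with entries $\pm1/\sqrt{k'}$ and with all joint sign patterns equally frequent. They are orthonormal and lie in $\mathcal Z$. Set
$$u_e^{[2]}=u_e,\qquad u_e^{[1]}=\theta_eu_e+\sqrt{1-\theta_e^2}\,v_e,\qquad w^A=w^{[1]}.$$

In each layer, group the first $k'$ positions by the signs of all $v_e$ and of the $u_e$ on useful edges. Permute the positions uniformly within each group. The resulting instance satisfies Condition 4.1 and has the same inherited kernels. It also has the same law of $y$, because the children of each position are i.i.d.

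For a non-useful edge, $u_e$ has equally many entries of each sign in every group. Hoeffding's inequality for sampling without replacement shows that two independent instances violate the overlap assumption of Lemma F.1 with probability at most $Ce^{-ck\epsilon^2}$. Take $\epsilon=k^{-1/2+\nu/\gamma}$. A union bound gives $N=\exp(\Omega(k^{2\nu/\gamma}))$ instances that satisfy the assumption pairwise. Denote their targets by $f_1,\dots,f_N$.

Let $\varphi$ be the density of $N(0,\tau^2)$, and put
$$H_i(x,y)=\varphi(y-f_i(x))-\mathbb E_x\varphi(y-f_i(x)).$$
Use the inner product $\langle H,H'\rangle=\mathbb E_x\int HH'(1+y^2)\,dy$. The function
$$F(z,z')=\int(1+y^2)\varphi(y-z)\varphi(y-z')\,dy$$
is a Gaussian function of $z-z'$ times a quadratic polynomial, so it is regular. Lemmas C.1 and F.1 give $\langle H_i,H_i\rangle\le C$ and $|\langle H_i,H_j\rangle|\le C\epsilon^\gamma$ for $i\ne j$.

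Let $P_0$ be the law under which $x$ and $y$ are independent with their common marginals. For a query $\psi$, the mean under instance $i$ minus the mean under $P_0$ equals $\langle\psi/(1+y^2),H_i\rangle$. The first vector has squared norm at most $\pi$. If this difference exceeds $\xi=k^{-\gamma/4+\nu}$ for all $i$ in a set $I$, then
$$|I|^2\xi^2\le\pi\Big\langle\sum_{i\in I}H_i,\sum_{i\in I}H_i\Big\rangle\le C|I|+C|I|^2\epsilon^\gamma.$$
Since $\epsilon^\gamma=o(\xi^2)$, we get $|I|\le C\xi^{-2}$. The same holds for differences below $-\xi$.

Let the oracle answer according to $P_0$ whenever the tolerance permits. Fix the algorithm's randomness, and suppose that it makes at most $Q$ queries. On all but $CQ\xi^{-2}$ instances, it sees the same answers and returns the same predictor.

By (3), (6) and Lemma F.1, $\|f_i-f_j\|_2^2=2-o(1)$ for $i\ne j$. A predictor with test error at most $1/5$ on both instances would force $\|f_i-f_j\|_2^2\le8/5$. The common predictor therefore succeeds on at most one instance.

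Averaging over the instances and the algorithm's randomness, the success probability is at most $(1+CQ\xi^{-2})/N$. It can reach $1/2$ only if $Q=\exp(k^{\Omega(1)})$. ∎
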